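# K-means clustering with local d_χ-privacy: a proof by reflection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bounded perturbation mechanism (BPM) of Yang, Tjuawinata and Lam randomizes a record in $[0,1]^d$ to a report in a bounded cube, so that an untrusted server can cluster the reports. Their main theorem states that BPM is d_χ-private for the Euclidean distance. Its proof evaluates the normalizing constant through integrals over spheres and balls, and then bounds a density ratio in four cases. We prove the same theorem, with the same constant and for all parameters, without evaluating the normalizing constant and without case distinctions. The difference of two unnormalized densities vanishes outside the report space and is odd about the midpoint of the two records. The two normalizing constants therefore agree, and one triangle inequality finishes the proof. We also deduce the exact privacy loss and give a short derivation of the mean and variance of a report.**

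***Index Terms*—Differential privacy, d_χ-privacy, K-means clustering, bounded perturbation mechanism.**

## I. Introduction

Clustering is often applied to records that their owners do not wish to disclose. In the local model of privacy, each owner randomizes a record before releasing it. Under d_χ-privacy [2], the closer two records are, the harder their releases must be to distinguish.

Noise with density proportional to $e^{-\epsilon\|\mathbf z\|_2}$ gives this guarantee on all of $\mathbb R^d$. A bounded report space is more delicate, because the normalizing constant may then depend on the record and leak information [3]. The general remedy, that of the exponential mechanism [4], loses a factor of two in the privacy budget.

Yang, Tjuawinata and Lam [1] avoid this loss. Their mechanism, BPM, pads the data domain by a margin $L$ and flattens the density beyond distance $L$ from the record. Their main theorem [1, Theorem 8] is that BPM is $\epsilon d_E$-private, and the privacy of their clustering algorithm [1, Theorem 9] follows from it. The proof rests on a closed formula for the normalizing constant [1, Lemmas 3 and 4], which depends on the parity of $d$.

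We compare the constants of two records directly, using the reflection that swaps the records. This reflection need not preserve the report space. It can still be used because the *difference* of the two unnormalized densities is zero outside that space.

The contributions of this paper are the following.

- We give a self-contained proof of the main theorem of [1] in a few lines (Theorem 3), and deduce the privacy of the clustering algorithm (Theorem 4).
- We read off the exact privacy loss for every pair of records (Corollary 5).
- We recover the mean and variance estimates of [1], slightly strengthened, without spherical coordinates (Proposition 6). This is not needed for privacy.

Section II fixes the setting and Section III contains the proofs. Section IV compares our argument with the earlier ones, Section V discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

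There are $n$ users, and user $i$ holds a record $\mathbf v_i\in\mathcal D=[0,1]^d$, where $d\ge1$. Each user sends one independently randomized report to a server. The goal is to bound what the server's whole view reveals about the records. Table I lists the notation.

TABLE I. Notations

| Notation | Description |
|---|---|
| $\epsilon>0$ | privacy budget |
| $L>0$ | public distance threshold |
| $\mathcal R_L=[-L,1+L]^d$ | report space |
| $d_E(\mathbf x,\mathbf v)=\lVert\mathbf x-\mathbf v\rVert_2$ | Euclidean distance |
| $\rho(\mathbf x,\mathbf v)=\min\{\lVert\mathbf x-\mathbf v\rVert_2,L\}$ | truncated distance |

### B. K-means Clustering

The K-means problem asks for a partition of given points into $K$ groups that minimizes the total squared distance from the points to their group means. Our proofs apply to any algorithm that the server uses for this task, deterministic or randomized.

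### C. d_χ-privacy

We need the Euclidean instance of the notion introduced in [2].

**Definition 1.** *A mechanism whose output on $\mathbf v\in\mathcal D$ has density $f_{\mathbf v}$ on $\mathcal R_L$ is $\epsilon d_E$-private if*

$$f_{\mathbf v}(\mathbf x)\le e^{\epsilon\|\mathbf v-\mathbf v'\|_2}f_{\mathbf v'}(\mathbf x)\qquad\text{for all }\mathbf v,\mathbf v'\in\mathcal D,\ \mathbf x\in\mathcal R_L.\tag{1}$$

## III. K-means Clustering with $\epsilon d_E$-privacy

### A. General Construction

The protocol of [1, Algorithm 1] has two steps.

1. Each user $i$ applies BPM to $\mathbf v_i$ and sends the result $\mathbf x_i$ to the server.
2. The server clusters $\mathbf x_1,\dots,\mathbf x_n$ and outputs the clusters.

### B. Bounded Perturbation Mechanism

The following is [1, Definition 2], with its decay parameter $k$ set to $\epsilon$ as in [1, Theorem 8].

**Definition 2** (BPM). *For $\mathbf v\in\mathcal D$, define on all of $\mathbb R^d$ the weight*

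$$w_{\mathbf v}(\mathbf x)=e^{-\epsilon\rho(\mathbf x,\mathbf v)}=e^{-\epsilon\min\{\|\mathbf x-\mathbf v\|_2,\,L\}}.$$

*On input $\mathbf v$, BPM outputs a point of $\mathcal R_L$ with density $f_{\mathbf v}=\lambda_{\mathbf v}w_{\mathbf v}$, where $\lambda_{\mathbf v}^{-1}=\int_{\mathcal R_L}w_{\mathbf v}$.*

### C. Privacy and Utility Analysis

*1) Privacy Analysis:* We begin with the main theorem.

**Theorem 3** ([1, Theorem 8]). *For every $d\ge1$, $L>0$ and $\epsilon>0$, BPM is $\epsilon d_E$-private.*

*Proof.* Fix $\mathbf v,\mathbf v'\in\mathcal D$ and let $g=w_{\mathbf v}-w_{\mathbf v'}$. A point outside $\mathcal R_L$ is farther than $L$ from both records, so both weights equal $e^{-\epsilon L}$ there. Thus the continuous function $g$ vanishes outside $\mathcal R_L$ and is integrable on $\mathbb R^d$. The reflection $\mathbf x\mapsto\mathbf v+\mathbf v'-\mathbf x$ preserves volume and swaps the distances to $\mathbf v$ and $\mathbf v'$, so it turns $g$ into $-g$. Hence

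$$\lambda_{\mathbf v}^{-1}-\lambda_{\mathbf v'}^{-1}=\int_{\mathcal R_L}g=\int_{\mathbb R^d}g=0.\tag{2}$$

With $t=\|\mathbf v-\mathbf v'\|_2$, the triangle inequality gives

$$\rho(\mathbf x,\mathbf v')\le\min\{\|\mathbf x-\mathbf v\|_2+t,\ L+t\}=\rho(\mathbf x,\mathbf v)+t.\tag{3}$$

That is, $w_{\mathbf v}\le e^{\epsilon t}w_{\mathbf v'}$. Multiplying by $\lambda_{\mathbf v}=\lambda_{\mathbf v'}$ gives (1). □

The guarantee passes to the protocol by the usual post-processing argument, which we write out.

**Theorem 4** ([1, Theorem 9]). *The protocol of Section III-A is $\epsilon d_E$-private for each user. More precisely, let $S$ be any event concerning the reports, the server's computation or its output. For any data sets $V=(\mathbf v_i)$ and $V'=(\mathbf v_i')$ in $\mathcal D^n$,*

$$\Pr_V[S]\le e^{\epsilon\sum_i\|\mathbf v_i-\mathbf v_i'\|_2}\Pr_{V'}[S].$$

*Proof.* The server sees only the reports, so the probability $p_S(\mathbf x_1,\dots,\mathbf x_n)$ of $S$ given the reports does not depend on the data set. We have

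$$\Pr_V[S]=\int_{\mathcal R_L^n}p_S(\mathbf x_1,\dots,\mathbf x_n)\prod_{i=1}^n f_{\mathbf v_i}(\mathbf x_i)\,d\mathbf x_1\cdots d\mathbf x_n.$$

Apply (1) to each factor of the product. □

This completes the proof of both privacy theorems of [1]. The rest of the section records consequences. We write $\lambda$ for the common value of the $\lambda_{\mathbf v}$.

**Corollary 5.** *For all $\mathbf v,\mathbf v'\in\mathcal D$,*

$$\max_{\mathbf x\in\mathcal R_L}\ln\frac{f_{\mathbf v}(\mathbf x)}{f_{\mathbf v'}(\mathbf x)}=\epsilon\min\{\|\mathbf v-\mathbf v'\|_2,L\}.$$

*In particular, the constant $\epsilon$ in Theorem 3 cannot be lowered.*

*Proof.* By (2), the logarithm equals $\epsilon(\rho(\mathbf x,\mathbf v')-\rho(\mathbf x,\mathbf v))$. This is at most $\epsilon\|\mathbf v-\mathbf v'\|_2$ by (3), and at most $\epsilon L$ because $0\le\rho\le L$. The claimed value is attained at $\mathbf x=\mathbf v$. □

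**Remark 1.** Both steps of the proof of Theorem 3 are implied by its conclusion, so neither proves more than is needed. If $\|\mathbf v-\mathbf v'\|_2\le L$, then (1) at $\mathbf x=\mathbf v$ reads $\lambda_{\mathbf v}\le\lambda_{\mathbf v'}$, and exchanging the records gives equality. Any two records are joined by finitely many such steps, so (1) implies (2). Given (2), inequality (1) is exactly the bound (3) for $\mathbf x\in\mathcal R_L$.

**Remark 2.** The proof of Theorem 3 applies unchanged to any norm on $\mathbb R^d$ and any bounded data domain. The report space can be any bounded measurable set that contains all points within distance $L$ of that domain.

*2) Utility Analysis:* In [1], spherical coordinates are also used to find the moments of a report. They can be avoided there too. Let $\mathbf h=(\frac12,\dots,\frac12)$ and $q=\lambda e^{-\epsilon L}(1+2L)^d$, and treat vectors as columns.

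**Proposition 6.** *There is a number $\sigma^2\le L^2/(d+2)$ such that, for every $\mathbf v\in\mathcal D$, the report $\mathbf X\sim f_{\mathbf v}$ satisfies $\mathbb E(\mathbf X-\mathbf v)=q(\mathbf h-\mathbf v)$ and*

$$\mathbb E\big[(\mathbf X-\mathbf v)(\mathbf X-\mathbf v)^T\big]=q\left[\frac{(1+2L)^2}{12}I+(\mathbf h-\mathbf v)(\mathbf h-\mathbf v)^T\right]+(1-q)\sigma^2I.\tag{4}$$

*Consequently,*

$$\operatorname{Var}(X_i)\le\mathbb E\big[(X_i-v_i)^2\big]\le\frac{1+L+L^2}{3}-v_i+v_i^2,\qquad|\operatorname{Cov}(X_i,X_j)|\le\frac{q(1-q)}4\quad(i\ne j).\tag{5}$$

*Proof.* On $\mathcal R_L$ we have

$$f_{\mathbf v}(\mathbf x)=\lambda e^{-\epsilon L}+\lambda\int_0^L\epsilon e^{-\epsilon r}\,\mathbf 1\{\|\mathbf x-\mathbf v\|_2\le r\}\,dr,$$

and every ball appearing here lies in $\mathcal R_L$. So with probability $q$, the report is uniform on $\mathcal R_L$, with mean $\mathbf h$ and covariance $\frac{(1+2L)^2}{12}I$. Otherwise it is uniform on a ball about $\mathbf v$ of random radius $r\le L$, and the law of $r$ does not depend on $\mathbf v$.

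A uniform point of a ball of radius $r$ lies within $s\le r$ of the centre with probability $(s/r)^d$. Its mean squared distance from the centre is therefore $dr^2/(d+2)$. By symmetry, its mean is the centre and its covariance is $\frac{r^2}{d+2}I$. This gives the stated mean and (4), with $\sigma^2=\mathbb E[r^2]/(d+2)$.

Since $\sigma^2\le L^2/3\le(1+2L)^2/12$, the $i$-th diagonal entry of (4) is at most $(1+2L)^2/12+(\frac12-v_i)^2$. This is the first bound in (5). For $i\ne j$, subtracting the product of the means from (4) gives $\operatorname{Cov}(X_i,X_j)=q(1-q)(\frac12-v_i)(\frac12-v_j)$, which yields the second. □

Summing over $i$ gives $\mathbb E\|\mathbf X-\mathbf v\|_2^2\le d(1+L+L^2)/3+\sum_i(v_i^2-v_i)$, which is $O(d)$ for fixed $L$. Proposition 6 thus implies [1, Lemmas 10, 12 and 13]. It also removes the last, positive term from the bounds in Lemma 12(2) and Lemma 13 there.

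## IV. Comparison of Proofs

We know of no proof of Theorem 3 in the literature other than that of [1]. The nearest other argument is the analysis of the same truncated weight on a finite domain by Carvalho *et al.* [5]. Table II compares these two with ours.

TABLE II. Ingredients of the proofs

| | Normalizing constants | Ratio of weights | Guarantee for the weight $e^{-\epsilon\rho}$ |
|---|---|---|---|
| [1] | evaluated in Lemma 4, using the sphere and ball integrals of Lemma 3, which are split by the parity of $d$ and proved in a supplement | four cases | $\epsilon d_E$ |
| method of [5] | ratio bounded term by term | four cases | $2\epsilon d_E$ |
| this paper | cancelled by one reflection, Eq. (2) | one inequality, Eq. (3) | $\epsilon d_E$ |

The proof in [1] could itself be shortened by leaving its integrals unevaluated. It would then split the cube into a ball and its complement, translate the ball to the origin, account for the volume of the complement, and go through the four cases. Our gain over this shortened version is smaller than over the published one, but our proof also dispenses with the splitting, the volume count and the cases.

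The value of the normalizing constant is still needed to run the sampling algorithm of [1], which we do not revisit.

## V. Related Work

Chatzikokolakis *et al.* [2] introduced d_χ-privacy. Densities that decay exponentially in a norm appear in the $K$-norm mechanism of Hardt and Talwar [6] and in the planar Laplace mechanism of Andrés *et al.* [7]. The pattern of cancelling equal normalizing constants and then applying the triangle inequality is standard for such mechanisms. Reimherr *et al.* [8, Theorem 1] state explicitly that an input-independent constant saves the factor of two. Inequality (3) is the textbook fact that truncation preserves a Lipschitz bound. BPM and the statements of Theorems 3 and 4 are due to Yang *et al.* [1].

For bounded outputs, the closest construction is the general wave mechanism of Li *et al.* [9, Definition 5.1]. It places a translated bump over a constant density on a padded interval, and BPM with $d=1$ is an instance of it. Holohan *et al.* [3] study the Laplace density restricted to an interval, and use the symmetry of its normalizing constant about the interval's midpoint. Their reflection preserves the output space, so it relates only mirror-image inputs. The reflection in (2) is chosen for the given pair of inputs and is applied to the difference of their weights. Integrating an odd function is elementary, and only this use of it is offered as new in the proof of Theorem 3.

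Proposition 6 combines two known devices. Separating an input-independent component from a local randomizer is the privacy blanket decomposition of Balle *et al.* [10]. Writing exponentially decaying noise as a mixture of uniform distributions on balls is the sampling method of [6].

## VI. Conclusion

The privacy of BPM is equivalent to two facts: its normalizing constant does not depend on the record, and the truncated distance is 1-Lipschitz. We proved the first by a reflection and the second by a single inequality. This gives the main theorem of [1] at full strength, uniformly in the dimension and with no auxiliary lemma.
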